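# Learning over a Sequence of Users when Bots Choose the Time of Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a recommender trained user by user, in one pass, on a smooth non-convex ranking loss. An adversary replaces a fraction $\varepsilon$ of the $N$ users by bots. It chooses what the bots report and when they arrive, so it may control $\varepsilon N$ consecutive updates. For any $\varepsilon$ bounded away from $1/2$ from below, we give an algorithm that stores polylogarithmically many models and returns a point with gradient norm

$$O\Big(\sigma\sqrt\varepsilon+(\beta\Delta\sigma/N)^{1/3}+\sqrt{(\sigma^2+\beta\Delta)/N}\Big).$$

Here $\sigma^2$ is the variance of honest gradients, $\beta$ the smoothness and $\Delta$ the initial gap. The first term is unavoidable even for a learner that stores all the data. The others are the optimal rate without bots, and the threshold $1/2$ cannot be raised. The algorithm lets later users vote, at every time scale, on whether earlier updates should be undone. We prove that such long-range comparisons are needed: every method that takes one gradient per user is left with an error of order $\varepsilon\sqrt{\beta\Delta}$, for every $N$, even when all honest users are identical.

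## 1 Introduction

Large recommender systems are often trained sequentially. A user arrives, the model is updated on that user's session, and the session is dropped. Burashnikova et al. (2020) proposed such a scheme, SAROS, which takes gradient steps on blocks of skipped and clicked items. To resist bots, it undoes the updates of any user whose number of blocks falls outside an interval $[b,B]$. They analyse it for smooth non-convex losses and under the Polyak–Łojasiewicz condition. Neither analysis includes an adversary, and a bot with an ordinary number of blocks passes the test. This leaves open the question behind the method: *can sequential training converge when a constant fraction of the users are bots?*

Bots control the content of their sessions, and robust aggregation deals with that. In sequential training they also control their timing. A campaign of consecutive bots fills whole mini-batches, which leaves nothing to aggregate. On a non-convex loss it can push the model over a ridge, after which honest gradients no longer lead back.

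We show that adversarial timing costs only a constant factor in the rate, provided the learner can undo updates long after making them.

- Theorem 1 attains the bound in the abstract, with high probability, against an adversary that sees the learner's whole state. It needs no trusted data and no bound on the share of bots in any part of the stream.
- Theorem 2 gives excess loss $O(\varepsilon\sigma^2/\mu)+O(1/N)$ under the Polyak–Łojasiewicz condition with constant $\mu$.
- Theorem 3 shows that a learner which examines each user only locally has an additional error that never vanishes. This covers both variants of SAROS and any rule for clipping, filtering or averaging gradients. With one gradient per user, this error has exact order $\varepsilon\sqrt{\beta\Delta}$.

These results determine what is achievable. The constants of the algorithm are very large, and we make no claim about its practical performance.

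Section 2 reviews earlier work. Section 3 gives the model, the algorithm and its analysis. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Related work

Byzantine-robust optimization usually assumes an honest majority in every round (Allen-Zhu et al., 2021; Karimireddy et al., 2022). Under partial participation, Allouah et al. (2024) sample enough clients to keep this majority with high probability. Malinovsky et al. (2024) tolerate rounds with a Byzantine majority, but rely on the server sampling clients at random. Dorfman et al. (2024) let the identity of the Byzantine minority change over time. In none of these models does the adversary choose which rounds to take over.

Diakonikolas et al. (2022) give one-pass robust algorithms with nearly linear memory, for samples drawn independently from a contaminated distribution. Their errors depend on the operator norm of the covariance, which is finer than the total variance used here, but their model excludes campaigns. Van Erven et al. (2021) allow outliers at arbitrary times for convex losses, at a cost in regret proportional to their number.

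Several defences use loss values. Zeno (Xie et al., 2019) checks updates on trusted data, and Haddock et al. (2026) filter by loss quantiles. The closest is Basil (Elkordy et al., 2022), where each node of a ring continues from the best of the last few models according to its own loss. Its window must be longer than the longest run of attackers, which is $\varepsilon N$ here.

We borrow two ideas. The local step is the normalized variance-reduced method SPIDER (Fang et al., 2018). Checking and rewinding at all scales comes from interactive coding (Schulman, 1992), where geometrically spaced checkpoints are known to save memory (Haeupler and Resch, 2018); see also Feige et al. (1994). Our setting has no transcript that can be checked exactly, and honest users may disagree about whether a sequence of updates was harmful. Reaching the threshold $1/2$ also requires training to continue on both sides of a pending verdict. Finally, Chewi et al. (2023) showed that function values speed up the search for stationary points in one dimension. With bots, we find that they decide whether convergence is possible.

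## 3 Framework and Problem Setting

We write $[k]=\{1,\dots,k\}$. Intervals such as $(a,b]$ are sets of integers. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\ell_u,\ \mathcal L$ | Loss of honest user $u$, and its expectation |
| $K$ | Number of rounds, each of $2n-1$ users |
| $f_k,\ g_k$ | Average loss and gradient reported in round $k$ |
| $\Phi_k,\ R$ | Update made by round $k$, and a bound on its length |
| $s_I,\ e_I$ | Models at the start and end of a span $I$ of rounds |
| $W(I)$ | Rounds that vote on $I$ |

*Table 1: Notation.*

### 3.1 Learning Objective

Let $\omega\in\mathbb R^d$ be the weights shared by all users, initialized at $\omega_0$. The session of user $u$ defines a loss $\ell_u(\omega)$, for instance the pairwise ranking loss averaged over its blocks. The functions $\ell_1,\dots,\ell_N$ are i.i.d. and continuously differentiable. Blocks within a session may depend on each other arbitrarily. We seek a point where the gradient of $\mathcal L=\mathbb E\,\ell_u$ is small.

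The learner may query values and gradients of the current user's loss. It cannot return to an earlier user.

When user $u$ arrives, the adversary knows the distribution, the losses $\ell_1,\dots,\ell_u$, the learner's state and past coins, and its queries. It may replace the user by a **bot**, whose answers are arbitrary. It may do so at most $\varepsilon N$ times. It does not know future losses or future coins.

Our algorithm fixes its queries to a user before that user arrives. We may therefore regard a bot as having an answer at every point, equal to zero where it is not asked.

### 3.2 Algorithm AUDIT

Fix $\varepsilon_*\in(0,1/2)$ and a failure probability $\zeta\in(0,1)$. Set

$$A=\Big\lceil\frac{60}{1-2\varepsilon_*}\Big\rceil,\qquad r=\lceil\varepsilon_*A^3\rceil,\qquad p=2^{-7A^3},\qquad \Lambda=\ln\frac3\zeta .$$

An integer $n\ge1$ and a tolerance $\tau>0$ will be chosen later. With $\beta$ the smoothness constant of Assumption 1 below, put

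$$\eta=\frac\tau\beta\sqrt{\frac p{2n}},\qquad R=n\eta,\qquad K=\Big\lfloor\frac N{2n-1}\Big\rfloor .$$

We require $K\ge A^4\Lambda$. The stream is cut into $K$ **rounds** of $2n-1$ users. Let $f_k$ and $g_k$ be the averages of the losses and gradients reported by the first $n$ users of round $k$.

**The local update.** Round $k$ defines a map $\Phi_k$. Given $x$, start from $z_0=x$ and $v_0=g_k(x)$. For $i=0,\dots,n-1$:

1. If $\|v_i\|\le(A+1)\tau$, **halt** and return $z_i$.
2. Otherwise set $z_{i+1}=z_i-\eta v_i/\|v_i\|$.
3. If $i<n-1$, obtain $v_{i+1}$ by adding to $v_i$ the next user's reported gradient at $z_{i+1}$ minus its reported gradient at $z_i$.

If the loop ends without halting, return $z_n$. Whatever the answers, $\|\Phi_k(x)-x\|\le R$.

**Spans and juries.** Define $h\ge1$ by $A^{h+3}\le K<A^{h+4}$, and let $K_0=(\lfloor K/A^h\rfloor-A)A^h$. Then $K-K/A\le K_0\le K-A^{h+1}$.

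A **span** of level $j\in\{0,\dots,h\}$ is an interval $(a,a+A^j]\subseteq[K_0]$ with $A^j\mid a$. Any two spans are nested or disjoint. Spans of level $h$ are called **laps**, and there are at most $A^4$ of them. The other spans, at most $2K$ in number, are **audited**. The parent of an audited span is the span of the next level that contains it.

The **jury** of an audited span $I=(a,b]$ is

$$W(I)=\big(\,b+A|I|,\ b+A^2|I|\,\big]\subseteq[K].$$

The span is **pending** at round $k$ if $b<k\le b+A^2|I|$.

**Runs.** Suppose each audited span has been given a verdict, accept or reject. The corresponding **run** starts each lap with $x=\omega_0$ and an empty family $\mathcal R$ of rejected spans. In round $k$ it does the following.

1. If fewer than $r$ members of $\mathcal R$ are pending, the round is **active** and $x\leftarrow\Phi_k(x)$. Otherwise the round is **paused**.
2. The audited spans $I$ ending at $k$ are judged, from smallest to largest. Let $s_I$ be the value of $x$ when $I$ began, and $e_I$ its present value. If $I$ is rejected, set $x\leftarrow s_I$, delete from $\mathcal R$ the spans inside $I$, and add $I$.

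The members of $\mathcal R$ are always disjoint, and $\|e_I-s_I\|\le R|I|$.

The **reference run** rejects $I$ exactly when more than half of the rounds $k\in W(I)$ report

$$f_k(e_I)-f_k(s_I)>2\tau R|I| .\tag{1}$$

This is well defined, since $(s_I,e_I)$ depends only on the verdicts of spans judged before $I$.

**Computing the reference run online.** The reference run acts on votes that have not yet been cast. The algorithm therefore follows all their possible outcomes, and the pauses keep the number of different outcomes small.

At the end of round $t$, call a span of the current lap **undecided** if it is pending at round $t+1$. There are at most $P=A^2h$ such spans. If a span is undecided, so is every audited span that contains it and has ended.

For a set $H$ of undecided spans, let $\mathrm{Run}_t(H)$ be the run of the current lap up to round $t$ in which an undecided span is rejected exactly when it belongs to $H$. Every other span is judged by its jury through (1). The **state** of this run consists of:

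- the current model $x$;
- $s_I$ for each span in progress;
- $(s_I,e_I)$ and the count of votes (1) so far, for each undecided span.

The algorithm keeps a **table** of these states for the families $H$ of at most $r$ disjoint spans.

**Lemma 1.** *Up to round $t$, the reference run of the current lap is $\mathrm{Run}_t(H)$ for some $H$. The state of every $\mathrm{Run}_t(H)$ can be read from the table. Updating the table in round $t$ requires only that round's votes on the stored pairs, and $\Phi_t$ at the models of the entries with fewer than $r$ spans.*

*Proof.* For the first claim, take for $H$ the undecided spans that the reference run rejects.

For the second, fix a moment of $\mathrm{Run}_t(H)$. Among the members of $H$ judged before it, list the maximal ones from left to right as $J_1,\dots,J_c$. Let $H'$ consist of the first $\min(c,r)$ of them. We show that $x$ has the same value at this moment under $H$ and $H'$.

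Rejecting $J_i$ erases the effect on $x$ and $\mathcal R$ of everything inside $J_i$, so non-maximal members do not matter. Suppose $c>r$. No span strictly containing one of $J_1,\dots,J_r$ is rejected before the chosen moment, since it would be undecided and would contradict maximality. These $r$ spans thus stay in $\mathcal R$ and stay pending. All rounds after $J_r$ are paused, and $x$ remains equal to $s_{J_r}$ under both $H$ and $H'$.

Every model in a state is the value of $x$ at some moment. For a pair $(s_I,e_I)$, use the moment just before $I$ is judged. The resulting $H'$ also gives the same $s_I$, because $H$ and $H'$ have the same reduction at the start of $I$. The vote count is determined by the pair.

For the third claim, fix $H$ at time $t$. Let $H^-$ be $H$ without the spans ending at $t$. Go through the spans whose juries finish at $t$, in the order in which the run judges them. For each, read its count in $\mathrm{Run}_{t-1}(H^-)$, add the vote of round $t$, and insert the span in $H^-$ if it is rejected. Later insertions do not affect earlier pairs. So $\mathrm{Run}_t(H)$ is $\mathrm{Run}_{t-1}(H^-)$ followed by round $t$. That round is active exactly when $H^-$ has fewer than $r$ maximal members. ∎

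> **Algorithm 1: AUDIT**
>
> For $k=1,\dots,K$, read the users of round $k$ one at a time, and:
>
> 1. For each stored candidate $y$, record an approval if $\|g_k(y)\|\le(A+3)\tau$.
> 2. If $k\le K_0$, update the table by Lemma 1, starting afresh with each lap.
> 3. If $k\le K_0$, toss a coin after the round, with probability $A\Lambda/K$ of heads. On each of the first $\lceil6A\Lambda\rceil$ heads, store all points $\Phi_k(x)$ just computed as candidates.
>
> Return an earliest candidate approved by more than half of the rounds after it, or $\omega_0$ if there is none.

The table has at most $(P+1)^r$ entries, each with $O(P)$ vectors. For fixed $\varepsilon_*$, the number of stored vectors and the number of queries per user are both $O(\Lambda\log^{r+1}N)$. For $\varepsilon_*\le10^{-6}$ we have $r=1$. Only one model is then trained, and the table contains $O(\log N)$ distinct vectors.

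### 3.3 Convergence analysis

**Assumption 1.** For all $\omega,\omega'$:

1. $\mathbb E\nabla\ell_u(\omega)=\nabla\mathcal L(\omega)$ and $\mathbb E\|\nabla\ell_u(\omega)-\nabla\mathcal L(\omega)\|^2\le\sigma^2$;
2. $\mathbb E\|\nabla\ell_u(\omega)-\nabla\ell_u(\omega')\|^2\le\beta^2\|\omega-\omega'\|^2$;
3. $\mathcal L(\omega_0)-\mathcal L_*\le\Delta$, where $\mathcal L_*=\inf\mathcal L$.

The second condition holds when the instantaneous loss is $\beta$-smooth, as Burashnikova et al. assume. It implies that $\mathcal L$ is $\beta$-smooth. The learner knows $\varepsilon$, $\sigma\ge0$ and $\beta,\Delta>0$. Below, $C$ denotes constants that depend only on $\varepsilon_*$.

**Theorem 1.** *Let Assumption 1 hold, with $\varepsilon\le\varepsilon_*<1/2$ and $N\ge A^4\Lambda$. There are $n$ and $\tau$ such that, against every adversary, the output $\hat\omega$ of AUDIT satisfies, with probability at least $1-\zeta$,*

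$$\|\nabla\mathcal L(\hat\omega)\|\le C\left[\sigma\sqrt\varepsilon+\Big(\frac{\beta\Delta\sigma}N\Big)^{1/3}+\sqrt{\frac{\sigma^2\Lambda+\beta\Delta}N}\ \right].$$

*Proof.* We first show that $\|\nabla\mathcal L(\hat\omega)\|\le(A+4)\tau$ with probability $1-\zeta$, provided

$$(2n-1)\varepsilon\le\varepsilon_*,\qquad K\ge A^4\Lambda,\qquad \tau^2\ge\frac{2\sigma^2}{np},\tag{2}$$

$$\Delta\le\tau RK/A^4 .\tag{3}$$

Call a round **clean** if it contains no bot. Let $D(k)$ count the rounds in $[k]$ that are not clean. Then

$$D(K)\le\varepsilon N\le\varepsilon_*(K+1)\le\varepsilon_*K+K/A^3 .\tag{4}$$

**Step 1: one round.** A round performs three kinds of task. We call it **accurate**

- for training from $x$, if $\|v_i-\nabla\mathcal L(z_i)\|\le\tau$ for every $v_i$ computed;
- for comparing $x$ and $y$, if $|f_k(y)-f_k(x)-\mathcal L(y)+\mathcal L(x)|\le\tau\|y-x\|$;
- for testing $y$, if $\|g_k(y)-\nabla\mathcal L(y)\|\le\tau$.

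Suppose the input of a task is determined before the round, and perform the task with the round's original honest losses. Conditionally on the past, it is inaccurate with probability at most $p$.

For training, the errors $v_i-\nabla\mathcal L(z_i)$, stopped at a halt, form a martingale. Its second moment is at most $\sigma^2/n+n\beta^2\eta^2\le p\tau^2$, so Doob's inequality applies. For comparing, one user's error is

$$\int_0^1\big\langle(\nabla\ell_u-\nabla\mathcal L)(x+s(y-x)),\,y-x\big\rangle\,ds .$$

It has mean zero and variance at most $\sigma^2\|y-x\|^2$. Chebyshev's inequality handles this task and testing.

In accurate training, every step taken has $\|\nabla\mathcal L(z_i)\|\ge A\tau$. Since $\beta\eta\le\tau$, smoothness gives

$$\mathcal L(z_i)-\mathcal L(z_{i+1})\ge\eta\Big(\|\nabla\mathcal L(z_i)\|-2\tau-\frac{\beta\eta}2\Big)\ge\frac\eta2\|\nabla\mathcal L(z_i)\| .\tag{5}$$

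So accurate training never increases $\mathcal L$. It either halts at a point with gradient norm at most $(A+2)\tau$, or decreases $\mathcal L$ by at least $A\tau R/2$.

**Step 2: all runs at once.** The reference run depends on future users, so Step 1 does not apply to it directly. We take a union bound over all verdicts.

Fix the verdicts of all audited spans, and a family $\mathcal G$ of audited spans with disjoint juries. Give each round at most one task in the resulting run. A round in $W(I)$, with $I\in\mathcal G$, compares $s_I$ and $e_I$. Any other active round has its training task.

With the verdicts fixed, each input is determined before its round. Hence any given $\lceil K/A^3\rceil$ rounds are all clean and inaccurate with probability at most $p^{K/A^3}=2^{-7K}$. There are at most $4^K$ choices of verdicts, $4^K$ families and $2^K$ sets of rounds.

Likewise, for $S\subseteq[K]$ let $\omega_S$ result from applying the maps $\Phi_k$, $k\in S$, to $\omega_0$ in order. Let all rounds after $\max S$ test $\omega_S$. Every candidate has this form, and there are $2^K$ sets $S$.

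The total failure probability is at most $2^{-2K}+2^{-5K}\le\zeta/3$. We assume from now on that:

> (E) In each of these assignments, at most $K/A^3$ clean rounds are inaccurate.

**Step 3: each corrupted round spoils about two.** Consider the reference run. Call an audited span $I$ **mistried** if at least half of its jury is inaccurate on $(s_I,e_I)$. If $I$ is not mistried, then (1) gives

$$\begin{aligned}I\text{ accepted}&\ \Longrightarrow\ \mathcal L(e_I)-\mathcal L(s_I)\le3\tau R|I|,\\ I\text{ rejected}&\ \Longrightarrow\ \mathcal L(e_I)-\mathcal L(s_I)>\tau R|I| .\end{aligned}\tag{6}$$

Call a span **spoiled** if it is a single active round with inaccurate training, or the parent of a mistried span. Let $\Omega$ be the union of the spoiled spans.

To each $t\in\Omega$ we attach an interval starting at $t$. If $t$ trains inaccurately, take $\{t\}$. Otherwise $t$ lies in the parent of a mistried span $I=(a,b]$, and we take $[t,\,b+A^2|I|]$. This interval contains $W(I)$ and has length at most $(A^2+A)|I|\le K/A$. It contains at least $(A^2-A)|I|/2$ inaccurate jurors. In both cases, its length is at most

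$$\frac{2(A+1)}{A-1}\le2+\frac5A$$

times the number of rounds in it that are inaccurate for the relevant task.

Fix $k\le K_0$. Select the interval of the first point of $\Omega\cap[k]$, then that of the first uncovered point, and so on. The selected intervals are disjoint, cover $\Omega\cap[k]$, and end by round $\min\{K,k+K/A\}$. Their tasks belong to a single assignment of Step 2.

Let $X\le K$ count their inaccurate rounds. By (E),

$$X\le\min\{D(K),\ D(k)+K/A\}+K/A^3 .$$

Since $|\Omega\cap[k]|\le(2+5/A)X$, we obtain

$$|\Omega|\le3\Big(\varepsilon_*+\frac2{A^3}\Big)K,\qquad|\Omega\cap[k]|\le2D(k)+\frac{8K}A .\tag{7}$$

**Step 4: few rounds are paused.** Let $\mathcal M$ be the family of maximal spoiled spans. It partitions $\Omega$. Call a span **regular** if it is not contained in a member of $\mathcal M$. A regular span is a disjoint union of audited members of $\mathcal M$ and rounds outside $\Omega$.

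No regular span and no member of $\mathcal M$ is mistried, because its parent would then be spoiled. By (6), crossing an audited $M\in\mathcal M$, verdict included, increases $\mathcal L$ by at most $3\tau R|M|$. Training in a round outside $\Omega$ does not increase $\mathcal L$.

Charge each $M\in\mathcal M$ to the smallest rejected regular span containing it, if there is one. Let $I$ be a rejected regular span. Its rejected proper subspans contribute nothing to $\mathcal L(e_I)-\mathcal L(s_I)$. Therefore

$$\tau R|I|<\mathcal L(e_I)-\mathcal L(s_I)\le3\tau R\sum_{M\text{ charged to }I}|M| .$$

The rejected regular spans thus have total length at most $3|\Omega|$, even though they may be nested.

Now let $J$ belong to $\mathcal R$ at the start of a round $k\notin\Omega$. If $J$ is not regular, it lies in some $M\in\mathcal M$ that ended before $k$, and it belonged to $\mathcal R$ just after $M$ was judged. For a given $M$, such spans are disjoint. So the spans that belong to $\mathcal R$ at the start of some round outside $\Omega$ have total length at most $4|\Omega|$.

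Each span $J$ is pending for $A^2|J|$ rounds, and a pause needs $r$ pending spans. By (7), the number of paused rounds outside $\Omega$ is at most

$$\frac{4A^2|\Omega|}r\le\frac{12(\varepsilon_*A^3+2)}{r}\cdot\frac KA\le\frac{36K}A .\tag{8}$$

**Step 5: most remaining rounds halt.** Laps that are not regular lie in $\Omega$. Along a regular lap, follow the potential $V=\mathcal L(x)-\mathcal L_*\ge0$, which starts at no more than $\Delta$.

- Crossing $M\in\mathcal M$ raises $V$ by at most $3\tau R|M|$.
- Judging a regular span does not raise $V$, by (6).
- An active round outside $\Omega$ does not raise $V$. If it does not halt, it lowers $V$ by at least $A\tau R/2$.

Sum over the laps and use (3). The number of active rounds outside $\Omega$ that do not halt is at most

$$\frac{A^4\Delta+3\tau RK}{A\tau R/2}\le\frac{8K}A .\tag{9}$$

Call round $k$ **successful** if some point $\Phi_k(x)$ computed by the algorithm has gradient norm at most $(A+2)\tau$. By Lemma 1, (8) and (9), all but $44K/A$ rounds of $[K_0]\setminus\Omega$ are successful.

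**Step 6: the output.** Let $k^*$ be the smallest $k\ge0$ with

$$D(K)-D(k)\ge\frac{K-k}2-\frac KA .$$

The value $k=K_0$ qualifies, so $k^*\le K_0$. For a candidate stored at a round $k<k^*$, event (E) implies that more than half of the later rounds test it accurately.

By (4), $2D(k^*)\le k^*-(1-2\varepsilon_*)K+3K/A$. Hence (7) gives

$$|[k^*]\setminus\Omega|\ge(1-2\varepsilon_*)K-\frac{11K}A\ge\frac{49K}A .$$

So at least $K/A$ successful rounds precede $k^*$.

Whether a round is successful is determined before its coin is tossed. The probability that the first $\lceil K/A\rceil$ successful rounds exist and all get tails is therefore at most $e^{-\Lambda}=\zeta/3$. By Chernoff's bound, the cap on heads is reached with probability at most $2^{-6A\Lambda}\le\zeta/3$.

Outside these events, a candidate with gradient norm at most $(A+2)\tau$ is stored before $k^*$, and a majority approves it. The returned candidate is then also stored before $k^*$. Its approving majority contains an accurate test, so $\|\nabla\mathcal L(\hat\omega)\|\le(A+4)\tau$.

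**Step 7: the parameters.** Take

$$n=\max\left\{1,\ \Big\lfloor\min\Big\{\frac{\varepsilon_*}{2\varepsilon},\ \frac N{4A^4\Lambda},\ \Big(\frac{\sigma^2N}{\beta\Delta}\Big)^{2/3}\Big\}\Big\rfloor\right\}.\tag{10}$$

Since $K\ge N/(4n)$, with $K=N$ when $n=1$, the first two conditions of (2) hold. As $R=(\tau/\beta)\sqrt{np/2}$, the remaining conditions hold for

$$\tau^2=C\Big(\frac{\sigma^2}n+\frac{\beta\Delta\sqrt n}N\Big).$$

Substituting (10) gives the theorem. ∎

We now turn to global convergence. Recall that $\mathcal L$ satisfies the Polyak–Łojasiewicz condition with constant $\mu>0$ if $\|\nabla\mathcal L(\omega)\|^2\ge2\mu(\mathcal L(\omega)-\mathcal L_*)$ for all $\omega$.

**Theorem 2.** *Suppose this condition holds in addition to the hypotheses of Theorem 1, and put $G=\beta\sqrt{\Delta/\mu}$. There are $n$ and $\tau$ such that, against every adversary, with probability at least $1-\zeta$,*

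$$\mathcal L(\hat\omega)-\mathcal L_*\le\frac C\mu\left[\varepsilon\sigma^2+\frac{\sigma^2\Lambda+\sigma G}N+\frac{G^2}{N^2}\right].$$

*Proof.* Only Steps 5 and 7 change. Use the potential $V=\psi(\mathcal L(x)-\mathcal L_*)$, where

$$\psi(y)=\int_0^y\min\Big\{1,\frac{A\tau}{\sqrt{2\mu s}}\Big\}\,ds .$$

The function $\psi$ is increasing, concave and $1$-Lipschitz, so the first two properties listed in Step 5 persist.

Consider an accurate step from a point with gap $y$. The gradient there has norm at least $\max\{A\tau,\sqrt{2\mu y}\}$. By (5) and concavity, the step lowers $V$ by at least

$$\psi'(y)\cdot\frac\eta2\max\{A\tau,\sqrt{2\mu y}\}=\frac{A\tau\eta}2 .$$

The third property therefore persists too.

So in (3) we may replace $\Delta$ by $\psi(\Delta)\le A\tau\sqrt{2\Delta/\mu}$. The conditions on $\tau$ now hold for $\tau^2=C(\sigma^2/n+G^2n/N^2)$. Replace the third term of the minimum in (10) by $\sigma N/G$. The claim follows from $\mathcal L(\hat\omega)-\mathcal L_*\le(A+4)^2\tau^2/(2\mu)$. ∎

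## 4 Lower Bounds and Comparison

**Local methods.** Call a learner **$(q,\rho)$-local** if all it sees of each user is the gradient of that user's loss on $q$ balls of radius $\rho$. It may choose the balls adaptively and at random, has unlimited memory, and may output any point. A method with $q$ gradient queries per user is $(q,0)$-local. A positive radius also allows Hessians and loss comparisons between nearby iterates.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $N\ge1$.*

*(a) For every $(q,\rho)$-local learner, there are an instance of Assumption 1 with $d=1$ and $\sigma=0$, and an adversary, such that with probability at least $4/5$,*

$$|\mathcal L'(\hat\omega)|\ge\gamma:=\frac{\varepsilon\Delta}{20q\,\big(\rho+\sqrt{\Delta/\beta}\big)} .$$

*(b) For $\sigma=0$ and every $d$, some $(1,0)$-local learner achieves $\|\nabla\mathcal L(\hat\omega)\|=O\big(\sqrt{\beta\Delta}\,(\varepsilon+N^{-1/2})\big)$ with probability at least $3/4$.*

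*Proof.* (a) Put $w=\sqrt{\Delta/\beta}$ and $T=\Delta/\gamma\ge20w$. Draw $\varphi$ uniformly from $[0,T)$. Give every honest user the loss $\mathcal L$ with derivative

$$\mathcal L'(\omega)=-\gamma+\beta\big(w-\operatorname{dist}(\omega,\varphi+T\mathbb Z)\big)_+ .$$

This function is $\beta$-smooth. Each tent has area $\beta w^2=\gamma T$, so $\mathcal L$ is periodic, with oscillation at most $\gamma T=\Delta$. Call the supports of the tents the walls.

Imagine that every user reports the constant gradient $-\gamma$. The resulting balls and output are independent of $\varphi$. A user's answers are false only if one of its balls meets a wall, which has probability at most $2q(\rho+w)/T=\varepsilon/10$. By Markov's inequality, more than $\varepsilon N$ users answer falsely with probability at most $1/10$. The output lies in a wall with probability $2w/T\le1/10$.

The adversary produces this transcript by replacing exactly the users whose answers would differ, as long as its budget lasts. With probability at least $4/5$ the budget suffices and $\mathcal L'(\hat\omega)=-\gamma$. Some fixed $\varphi$ does at least as well as the average.

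(b) Let $m=\min\{N,\lceil\varepsilon^{-2}\rceil\}$. Perform $\lfloor N/m\rfloor$ runs of $m$ normalized gradient steps of length $\theta=\sqrt{\Delta/(\beta m)}$, each started at $\omega_0$. Output a uniformly random query point.

With probability at least $7/8$, its run contains at most $16\varepsilon m$ bots. In such a run let $y_t=\mathcal L(\omega_t)-\mathcal L_*$ and $Y=\max_t y_t$. Smoothness gives $\|\nabla\mathcal L(\omega_t)\|\le\sqrt{2\beta Y}$ and

$$y_{t+1}\le y_t-\theta\|\nabla\mathcal L(\omega_t)\|+\tfrac12\beta\theta^2+2\theta\sqrt{2\beta Y}\cdot\mathbf 1[\text{bot}] .$$

Summing, for every $t\le m$,

$$y_t+\theta\sum_{s<t}\|\nabla\mathcal L(\omega_s)\|\le\tfrac32\Delta+32\varepsilon\sqrt{2m\Delta Y}.$$

Since $\varepsilon^2m\le2$, this yields $Y\le\frac32\Delta+64\sqrt{\Delta Y}$, so $Y=O(\Delta)$. Take $t=m$ and divide by $\theta m$. The average gradient norm is $O(\sqrt{\beta\Delta}\,(m^{-1/2}+\varepsilon))$, and Markov's inequality finishes the proof. ∎

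With at most $B$ blocks per user, both variants of SAROS are $(B,0)$-local. With a step size of at most $1/(B\beta)$, their iterates move by at most $\gamma/\beta\le w$ per user on the transcript of part (a). The proof then applies with $q=1$ and $\rho=w$. It gives the error $\varepsilon\sqrt{\beta\Delta}/40$ for any thresholds, because the bots can have as many blocks as honest users. The hard instance is a general smooth loss; we do not claim that it arises from logistic matrix factorization.

Table 2 compares the errors that remain as $N\to\infty$ when honest users are identical.

| What the learner sees of each user | Remaining error |
|---|---|
| One gradient | $\Theta(\varepsilon\sqrt{\beta\Delta})$ |
| $q$ gradients | $\Omega(\varepsilon\sqrt{\beta\Delta}/q)$ |
| Gradients and loss differences on a ball of radius $\rho$ | $\Omega\big(\varepsilon\Delta/(\rho+\sqrt{\Delta/\beta})\big)$ |
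| The queries of AUDIT | $0$, for every $\varepsilon<1/2$ |

*Table 2: Limiting gradient norm for $\sigma=0$.*

**Optimality of Theorem 1.** The term $\sigma\sqrt\varepsilon$ is unavoidable by a standard argument (see Karimireddy et al., 2022). For $0<\mu\le\beta$, let

$$\ell_u(\omega)=\tfrac\mu2\omega^2\pm\frac{2\sigma}{\sqrt\varepsilon}\,\xi_u\omega,\qquad\xi_u\sim\mathrm{Bernoulli}(\varepsilon/4),$$

with $\omega_0=0$ and $\Delta\ge\varepsilon\sigma^2/(8\mu)$. With probability at least $3/4$ the adversary can set every $\xi_u$ to zero, which hides the sign. For one of the two signs, any learner then has gradient norm at least $\sigma\sqrt\varepsilon/2$, and excess loss at least $\varepsilon\sigma^2/(8\mu)$, with probability at least $3/8$.

At $\varepsilon=1/2$, two halves of the users can report quadratics with different minimizers, and either half could be the honest one. So the threshold cannot be raised.

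At constant confidence, the other terms of Theorem 1 amount to $O(\beta\Delta\sigma/\delta^3+(\sigma^2+\beta\Delta)/\delta^2)$ users for gradient norm $\delta$. This is the known worst-case complexity of stochastic gradient methods under Assumption 1, in high dimension and without bots (Carmon et al., 2020; Arjevani et al., 2023).

## 5 Conclusion

Sequential training on a non-convex loss can withstand any fraction of bots below one half, however they are timed, at the rate of clean training and with the error floor of offline learning. Undoing updates, as SAROS does, is the right mechanism. The decision to undo must, however, use other users' evaluations over long ranges, since every local rule leaves an error that more data cannot remove.

Three questions remain. Our constant is exponential, and the exponent of $\log N$ in the memory is polynomial, in $1/(1-2\varepsilon_*)$; we do not know whether $O(\log N)$ checkpoints suffice for all $\varepsilon<1/2$. Our guarantee concerns the returned model, and a guarantee for the models served during training would be useful. Finally, honest sessions are assumed i.i.d., which leaves out the effect of the recommendations on later data.

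## References

- Allen-Zhu, Z., F. Ebrahimian, J. Li, and D. Alistarh (2021). Byzantine-resilient non-convex stochastic gradient descent. *ICLR*.
- Allouah, Y., S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, and S. Voitovych (2024). Byzantine-robust federated learning: impact of client subsampling and local updates. *ICML*.
- Arjevani, Y., Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Burashnikova, A., M. Clausel, C. Laclau, F. Iutzeler, Y. Maximov, and M.-R. Amini (2020). Learning over no-preferred and preferred sequence of items for robust recommendation. arXiv:2012.06910.
- Carmon, Y., J. Duchi, O. Hinder, and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chewi, S., S. Bubeck, and A. Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.
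- Diakonikolas, I., D. Kane, A. Pensia, and T. Pittas (2022). Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.
- Dorfman, R., N. Yehya, and K. Levy (2024). Dynamic Byzantine-robust learning: adapting to switching Byzantine workers. *ICML*.
- Elkordy, A. R., S. Prakash, and S. Avestimehr (2022). Basil: a fast and Byzantine-resilient approach for decentralized training. *IEEE Journal on Selected Areas in Communications*.
- Fang, C., C. J. Li, Z. Lin, and T. Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Feige, U., P. Raghavan, D. Peleg, and E. Upfal (1994). Computing with noisy information. *SIAM Journal on Computing*.
- Haddock, J., A. Ma, and E. Rebrova (2026). Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040.
- Haeupler, B. and N. Resch (2018). Coding for interactive communication with small memory and applications to robust circuits. Preprint.
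- Karimireddy, S. P., L. He, and M. Jaggi (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Malinovsky, G., P. Richtárik, S. Horváth, and E. Gorbunov (2024). Byzantine robustness and partial participation can be achieved at once: just clip gradient differences. *NeurIPS*.
- Schulman, L. (1992). Communication on noisy channels: a coding theorem for computation. *FOCS*.
- van Erven, T., S. Sachs, W. Koolen, and W. Kotłowski (2021). Robust online convex optimization in the presence of outliers. arXiv:2107.01881.
- Xie, C., O. Koyejo, and I. Gupta (2019). Zeno: distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*.
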